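# The critical temperature of entropic-risk variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropic-risk variational inference (Ent-VI) interpolates between tempered variational inference and predictive Bayes through a risk parameter $\gamma$. The main theorem of Futami et al. (2022) states a Hellinger consistency bound for temperatures $\alpha<1$ and for $\gamma$ up to nearly $1/2$, with misspecification measured in Kullback–Leibler (KL) divergence. We show that this bound is false as stated, and we replace it by a sharp theory for all $\gamma\in(0,1)$. For likelihood ratios bounded by $B$, the critical temperature is the positive root of $\exp\{\alpha(B^\gamma-1)/\gamma\}=1+\alpha(B-1)$. If $\epsilon_N$ is the prior mass rate, the worst-case risk has order $\epsilon_N$ below this root, $\sqrt{\epsilon_N}$ at it, and $1$ above it. Our oracle inequality also covers unbounded ratios and gives the exact worst-case rate in classification, including its logarithm. For convex variational families, we replace the KL misspecification term by the squared Hellinger distance. For regular parametric models, we remove the restriction on the temperature.

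## 1 INTRODUCTION

Predictive Bayes chooses a posterior by the fit of its predictive distribution, and it often performs well when the model is wrong (Masegosa, 2020; Morningstar et al., 2022). A mixture can fit well even when each of its components fits badly. Predictive guarantees therefore do not show that a parameter drawn from the posterior is a good estimate.

Futami et al. (2022) studied this question through Ent-VI, which tends to tempered variational inference (VI) as $\gamma\to0$ and equals predictive Bayes at $\gamma=1$. Their Theorem 1 bounds the posterior average of the squared Hellinger distance to the truth. Three issues remain. i) Its proof has a gap, and we show that the statement itself fails. ii) It does not cover $1/2\le\gamma<1$. iii) Its misspecification term is the KL divergence that also appears for tempered VI, so it shows no gain in robustness.

In this paper, we resolve these issues without changing the estimator. First, we prove an oracle inequality for every $\gamma\in(0,1)$, every prior and every variational family. When the family is convex, its approximation term is a squared Hellinger distance. Next, we show that the temperature range of this inequality is exact, and we determine the rate at its endpoint. We then find the exact worst-case rate of optimally tempered Ent-VI in classification. Finally, we obtain fast rates at every fixed temperature in regular parametric models.

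## 2 RELATED WORK

Tempered posteriors and their variational approximations concentrate under a prior mass condition alone when $\alpha<1$ (Zhang, 2006; Bhattacharya et al., 2019; Alquier and Ridgway, 2020). We use the change-of-measure argument of these works. Our lower bounds use priors on densities that oscillate on fine partitions, an idea found in the inconsistency example of Barron et al. (1999).

The Ent-VI objective also arises in $\alpha$-divergence inference (Li and Gal, 2017). Cordero-Encinar et al. (2026) study its convexity and its fixed-point equation. For $\gamma=1$, McLatchie et al. (2025, 2026) give predictive bounds of order $N^{-1/2}$ up to logarithms, and Javeed et al. (2026) give a finite-sample decomposition of the predictive risk. Lai et al. (2026) treat finite-dimensional variational families with a unique population optimum. To our knowledge, the temperature threshold and the exact rates below are new.

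Hellinger oracle inequalities are known for $\rho$-posteriors and their variational versions (Baraud and Birgé, 2020; Khribch and Alquier, 2026). These methods replace the likelihood by robust pairwise tests and need no envelope on the model. Our lower bounds show that Ent-VI cannot match that generality. Our robustness proof adapts the first-order argument for maximum likelihood over convex classes (Pfanzagl, 1988; van de Geer, 1993), whose link to Hellinger robustness appears in Baraud and Birgé (2018). That argument controls the fitted mixture, whereas we control its individual components.

## 3 PRELIMINARIES

Here we fix the notation and recall the theorem that we improve.

### 3.1 Notations and settings

Let $X_1,\dots,X_N$ be i.i.d. with density $\nu$, and let $p_\theta$, $\theta\in\Theta$, be jointly measurable densities with respect to the same measure $\mu$. We write $\mathbb E_\nu$ for expectation over one observation and $\mathbb E$ for expectation over the sample. Put $r_\theta=p_\theta/\nu$, so that $\mathbb E_\nu r_\theta\le1$, and
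$$h(\theta)=\mathrm{Hel}^2(\nu,p_\theta)=1-\mathbb E_\nu\sqrt{r_\theta},\qquad \mathrm{KL}^*=\inf_\theta \mathrm{KL}(\nu|p_\theta),\qquad \varphi_\gamma(t)=\frac{t^\gamma-1}{\gamma}.$$
A *problem* consists of $\nu$, the model, a prior $\pi$ and a variational family $\mathcal Q$. It is well-specified if $\nu=p_{\theta^*}$ for some $\theta^*$. We call $\mathcal Q$ *convex* if it is closed under finite mixtures, and *unrestricted* if it contains all probability measures on $\Theta$.

### 3.2 Entropic-risk variational inference

For $\alpha,\gamma>0$, the Ent-VI posterior $\hat q$ minimizes
$$-\frac1{\gamma N}\sum_{n=1}^N\ln\int p_\theta(X_n)^\gamma\,dq(\theta)+\frac{\mathrm{KL}(q|\pi)}{\alpha N}\tag{1}$$
over $q\in\mathcal Q$. Throughout, $\hat q$ is a measurable minimizer and the minimum is almost surely finite. We study
$$\mathrm{Risk}=\mathbb E\int h(\theta)\,d\hat q(\theta).$$

**Assumption 1 (prior mass).** *Some $q_N\in\mathcal Q$ satisfies $\int\mathrm{KL}(\nu|p_\theta)\,dq_N\le\mathrm{KL}^*+\epsilon_N$ and $\mathrm{KL}(q_N|\pi)\le N\epsilon_N$.*

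Futami et al. (2022) also assume that the differential entropy of $\hat q$ is at most $H_0$, and that $\int e^{\lambda\ln\pi}d\hat q\le e^{\lambda^2\tilde\sigma^2}$ for small $\lambda>0$. For $\alpha<1$ and $\gamma<2N/(4N+\alpha)$, their Theorem 1 states
$$\mathrm{Risk}\le\mathrm{KL}^*+\frac{1+\alpha}\alpha\epsilon_N+\frac{2\tilde\sigma^2+H_0^2}{N\alpha^2}.\tag{2}$$
Their proof writes each summand of (1) in dual form. The dual optimizer is proportional to $p_\theta(X_n)^\gamma dq(\theta)$, so it depends on $n$. Their Eq. (10) and Appendix E use one optimizer for all $n$. Section 4.3 shows that (2) does not hold under their assumptions.

## 4 METHOD

Here we present the main results. Section 4.1 defines the critical temperature and Section 4.2 gives the oracle inequality. Sections 4.3 and 4.4 prove its sharpness, and Section 4.5 treats parametric models.

### 4.1 The critical temperature

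Fix $\gamma\in(0,1)$ and $B>1$. The function $\alpha\mapsto e^{\alpha\varphi_\gamma(B)}-1-\alpha(B-1)$ is strictly convex, vanishes at zero with negative slope, and tends to infinity. It thus has a unique positive root $\alpha_c=\alpha_c(\gamma,B)$:
$$\exp\Big\{\alpha_c\frac{B^\gamma-1}{\gamma}\Big\}=1+\alpha_c(B-1).\tag{3}$$
Appendix A shows that
$$\frac{\gamma(1-\gamma)^2\ln B}{B^\gamma-1}\le\alpha_c<1-\gamma.\tag{4}$$
Hence $\alpha_c\to1$ as $\gamma\to0$, which recovers the known range for tempered VI. For fixed $\gamma$, we have $\alpha_c\to0$ as $B\to\infty$, because $e^{\alpha\varphi_\gamma(B)}$ grows faster than $B$ for each $\alpha>0$.

### 4.2 Convergence property of Ent-VI

Define two oracle terms:
$$A_{\rm ent}=\inf_{q\in\mathcal Q}\Big\{-\frac1\gamma\mathbb E_\nu\ln\int r_\theta^\gamma\,dq+\frac{\mathrm{KL}(q|\pi)}{\alpha N}\Big\},\qquad A_{\rm hel}=\inf_{q\in\mathcal Q}\Big\{\frac5\gamma\int h\,dq+\frac{\mathrm{KL}(q|\pi)}{\alpha N}\Big\}.$$
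By Jensen's inequality, Assumption 1 implies
$$A_{\rm ent}\le\mathrm{KL}^*+\frac{1+\alpha}\alpha\epsilon_N.\tag{5}$$

**Theorem 1.** *Let $\gamma\in(0,1)$, $B>1$ and $0<\alpha<\alpha_c(\gamma,B)$. Let $\bar p\ge\sup_\theta p_\theta$ be measurable and $\nu$-almost surely finite. Put*
$$T=\max\Big\{1,\frac{\bar p}{B\nu}\Big\},\qquad\kappa=2(1-\gamma)\Big(1-\frac\alpha{\alpha_c}\Big).$$

*(a) For every variational family,*
$$\kappa\,\mathrm{Risk}\le A_{\rm ent}+\mathbb E_\nu\ln T.$$

*(b) For every convex variational family,*
$$\kappa\,\mathrm{Risk}\le A_{\rm hel}+2\,\mathbb E_\nu\min\{\ln T,\,2/\gamma\}.$$

We give the proof in Appendix B. The theorem needs no entropy or moment condition on the random measure $\hat q$.

If $p_\theta\le B\nu$ for all $\theta$, we can take $T=1$. Then (a) and (5) give the first two terms of (2), up to the factor $1/\kappa$, for every $\gamma<1$. Part (b) is a Hellinger oracle inequality, and it remains informative when $\mathrm{KL}^*=\infty$. Its last term tends to zero as $B\to\infty$, with no integrability condition on $\bar p$.

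The proof avoids the dual form. It bounds (1) from below by a criterion whose data term is linear in $q$, with loss $-\varphi_\gamma(r_\theta/T)$. For $\gamma<1$, the mean of this loss dominates a multiple of $h(\theta)$.

### 4.3 Phase transition at the critical temperature

Let $\mathcal R_N(\epsilon)$ be the supremum of the risk over all well-specified problems in which $p_\theta\le B\nu$ for all $\theta$ and Assumption 1 holds with $\epsilon_N=\epsilon$.

**Theorem 2.** *Fix $\gamma\in(0,1)$, $B>1$ and $\alpha>0$. For $N\ge N_0$ and $5/N\le\epsilon\le1$,*
$$\mathcal R_N(\epsilon)\asymp\begin{cases}\epsilon,&\alpha<\alpha_c,\\ \sqrt\epsilon,&\alpha=\alpha_c,\\ 1,&\alpha>\alpha_c,\end{cases}$$
*where $N_0$ and the constants depend only on $(\alpha,\gamma,B)$. The lower bounds are attained with countable $\Theta$ and unrestricted $\mathcal Q$. If $\alpha>\alpha_c$, there is one such problem, independent of $N$, with $\pi(\{\theta^*\})=1/2$ and $\liminf_N\int h\,d\hat q>0$ almost surely.*

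We give the proof in Appendix C. By (4), inconsistency is possible whenever $\alpha+\gamma\ge1$, however close $B$ is to one. Since $\alpha_c\to0$ as $B\to\infty$, it is also possible for every fixed pair $(\alpha,\gamma)$.

These examples can be made to satisfy all the assumptions behind (2). Divide $[0,1)$ into intervals whose lengths are the prior weights, and let $p_\theta$ be constant on each interval. Take the uniform prior, and let $\mathcal Q$ consist of the densities that are constant on each interval. This changes neither (1) nor the risk. Now $\ln\pi=0$ and every density has nonpositive entropy, so any $H_0,\tilde\sigma>0$ are admissible. With $\epsilon_N=(\ln2)/N$, the right side of (2) is $O(1/N)$, while the left side stays away from zero.

### 4.4 The exact rate in classification

Let $x=(z,y)$, where the label $y$ takes $K$ values. We take $\mu$ to be the law of $z$ times counting measure, so $p_\theta$ and $\nu$ are conditional probabilities. Likelihood ratios can be arbitrarily large, but $\bar p=1$ is always an envelope. Define
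$$\Psi=K^{\frac\gamma{1+\gamma}}\Big(\frac{\epsilon}{\ln(eK/\epsilon)}\Big)^{\frac1{1+\gamma}}.$$

**Theorem 3.** *Let $\gamma\in(0,1)$, $K\ge2$ and $4/N\le\epsilon\le1$.*

*(a) Take $\alpha=\alpha_c(\gamma,K/\Psi)/2$. Every $K$-class problem satisfying Assumption 1 with $\epsilon_N=\epsilon$ obeys*
$$\mathrm{Risk}\le\frac{\mathrm{KL}^*}{1-\gamma}+\frac{17\,\Psi}{\gamma(1-\gamma)^3}.$$

*(b) There is a well-specified $K$-class problem, with finite $\Theta$, unrestricted $\mathcal Q$ and $\epsilon_N=\epsilon$, such that*
$$\mathrm{Risk}\ge c_\gamma\min\{\Psi,1\}$$
*for every choice of $\alpha>0$, including data-dependent choices. The constant $c_\gamma>0$ depends only on $\gamma$.*

We give the proof in Appendix D. Since the risk is at most one, the well-specified worst-case rate of optimally tempered Ent-VI is $\min\{\Psi,1\}$, uniformly in $K$, $N$ and $\epsilon$. Part (a) places no condition on the size or smoothness of the model.

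The rate $\epsilon_N$ returns if $\gamma$ decreases logarithmically. For $KN\ge8$, take $\gamma=1/\ln(KN)$, $\alpha=1/14$ and $B=KN$. Then (4) gives $\alpha_c>1/7$, so $\kappa\ge1/2$. Also $\mathbb E_\nu\ln T\le K/(eB)$ by Appendix D. Theorem 1(a) yields
$$\mathrm{Risk}\le2\,\mathrm{KL}^*+30\epsilon_N+1/N.$$

### 4.5 Regular parametric models

The lower bounds use very rich models. In regular parametric models, no threshold appears.

**Assumption 2.** *We have $\Theta\subset\mathbb R^d$. There are $\theta_0\in\Theta$, $c_0>0$ and a function $M$ with $\mathbb E_\nu M^2\le\Lambda^2<\infty$ such that, for all $\theta,\theta'$,*
$$h(\theta)\ge c_0\|\theta-\theta_0\|^2,\qquad|\varphi_\gamma(r_\theta(x))-\varphi_\gamma(r_{\theta'}(x))|\le M(x)\|\theta-\theta'\|.$$

**Theorem 4.** *Let $\gamma\in(0,1)$. Under Assumption 2, for every $\alpha>0$,*
$$(1-\gamma)\,\mathrm{Risk}\le A_{\rm ent}+\frac{2d\Lambda^2}{(1-\gamma)c_0N}.$$
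*If $\mathcal Q$ is convex, the same bound holds with $A_{\rm hel}$ in place of $A_{\rm ent}$.*

We give the proof in Appendix E.

## 5 EXAMPLES

Here we illustrate the robustness bound and the roles of the conditions.

### 5.1 Model misspecification

Let the model be $\{\mathrm{Ber}(0),\mathrm{Ber}(1/2)\}$ with the uniform prior, and let $\nu=\mathrm{Ber}(\eta)$ with $0<\eta\le1/4$. Once a $1$ is observed, every tempered posterior puts all its mass on $\mathrm{Ber}(1/2)$. Its limiting risk is bounded away from zero uniformly in $\eta$.

For unrestricted Ent-VI, Theorem 1(b) with $B=2$ and $\alpha<\alpha_c(\gamma,2)$ gives
$$\kappa\,\mathrm{Risk}\le\frac{9\eta}\gamma+\frac{\ln2}{\alpha N}.$$
Thus risk seeking provides a robustness that tempering does not. Ent-VI restricted to the two point masses fails in the same way as the tempered posterior, so convexity cannot be dropped from part (b).

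### 5.2 Regression

Let $\gamma\le1/2$ and let $\Theta$ be compact. Suppose that
$$\mathrm{Hel}^2(p_\theta,p_{\theta'})\ge4c_0\|\theta-\theta'\|^2,\qquad|\ln p_\theta(x)-\ln p_{\theta'}(x)|\le M_0(x)\|\theta-\theta'\|.$$
For a minimizer $\theta_0$ of $h$, the triangle inequality gives $h(\theta)\ge c_0\|\theta-\theta_0\|^2$. We can take $M=(\bar p/\nu)^\gamma M_0$, and Jensen's inequality gives
$$\mathbb E_\nu M^2\le\Big(\int\bar p\,M_0^{1/\gamma}d\mu\Big)^{2\gamma}.$$
If this integral is finite, Assumption 2 holds for every $\nu$, with constants depending only on the model and $\gamma$.

This covers logistic and Gaussian linear regression with compact parameter sets, bounded covariates and a nonsingular covariate second-moment matrix. In the Gaussian case, the variance may be unknown in a compact subset of $(0,\infty)$, since $\bar p$ has Gaussian tails and $M_0$ grows quadratically. The bound with $A_{\rm hel}$ requires no moments of the true response.

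### 5.3 The endpoint $\gamma=1$

Let $\nu=\mathrm{Ber}(1/2)$, and give $\mathrm{Ber}(1/2)$, $\mathrm{Ber}(0)$ and $\mathrm{Ber}(1)$ the prior weights $0.1$, $0.45$ and $0.45$. The equal mixture of the last two models is $\nu$. Lemma 5 in Appendix D shows that unrestricted Ent-VI with $\gamma=1$ gives the truth mass at most $e/9$, for every sample and every $\alpha$. Hence the range $\gamma<1$ cannot be extended to its endpoint.

## 6 CONCLUSION

We determined the exact temperature range in which prior mass and bounded likelihood ratios make Ent-VI consistent, together with the worst-case rate in each regime. We also found its exact rate in classification and proved Hellinger robustness for convex variational families. We do not claim that the constants in the oracle inequalities are optimal. Our lower bounds use unrestricted families, and particular families, such as Gaussians, may allow larger temperatures.

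# Supplementary Material

## A SCALAR INEQUALITIES

For $\beta\in(0,1)$ and $t\ge0$, put $\Delta_\beta(t)=t-1-\varphi_\beta(t)$. The first lemma consists of known refinements of Young's inequality (cf. Kittaneh and Manasrah, 2010).

**Lemma 1.** *We have $\Delta_\beta(t)\ge(1-\beta)(\sqrt t-1)^2$. If $\beta\le1/2$, then also $\Delta_\beta(t)\le\beta^{-1}(\sqrt t-1)^2$.*

*Proof.* Direct expansion gives
$$\beta\Delta_\beta(t)-\beta(\sqrt t-1)^2=1-2\beta+2\beta\sqrt t-t^\beta,$$
$$\beta\Delta_\beta(t)-(1-\beta)(\sqrt t-1)^2=(2\beta-1)t+2(1-\beta)\sqrt t-t^\beta.$$
By the weighted AM–GM inequality, the first expression is nonnegative for $\beta\le1/2$, and the second is nonnegative for $\beta\ge1/2$. This proves the lower bound. For $\beta\le1/2$, AM–GM also gives $t^\beta+(1-2\beta)t\ge2(1-\beta)\sqrt t$. The second expression is then nonpositive, which proves the upper bound. □

From now on, write
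$$\varphi=\varphi_\gamma,\qquad f(t)=e^{\alpha\varphi(t)},\qquad G(t)=1+\alpha(t-1)-f(t).$$
By Section 4.1, $G(B)$ has the sign of $\alpha_c-\alpha$. Moreover, $G(1)=G'(1)=0$ and
$$G''(t)=\alpha t^{\gamma-2}f(t)\,(1-\gamma-\alpha t^\gamma).\tag{6}$$

**Lemma 2.** *The bounds (4) hold. Moreover, for $t\in[0,B]$:*

*(i) If $\alpha=\alpha_c$, then $G(t)\ge c(t-1)^2(B-t)$ for some $c=c(\gamma,B)>0$.*

*(ii) If $\alpha<\alpha_c$, then $G(t)\ge\frac{\alpha\kappa}2(\sqrt t-1)^2$.*

*Proof.* Let $\alpha=\alpha_c$, and define $t_0$ by $t_0^\gamma=(1-\gamma)/\alpha_c$. By (6), $G$ is strictly convex on $[0,t_0]$ and strictly concave on $[t_0,\infty)$. Since $G(1)=G'(1)=G(B)=0$, we must have $1<t_0<B$. Equivalently, $(1-\gamma)B^{-\gamma}<\alpha_c<1-\gamma$. By (3) and concavity of the logarithm,
$$\alpha_c\varphi(B)=\ln\{1+\alpha_c(B-1)\}\ge\ln\{\gamma+(1-\gamma)B^{1-\gamma}\}\ge(1-\gamma)^2\ln B.$$
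This proves (4).

The same convex–concave shape shows that $G>0$ on $[0,B]\setminus\{1,B\}$, that $G''(1)>0$, and that $G'(B)<0$. Thus $G(t)/\{(t-1)^2(B-t)\}$ extends to a positive continuous function on $[0,B]$. This proves (i).

Now let $\alpha<\alpha_c$. For $t\in[1,B]$, we have $\varphi=\varphi(t)\ge0$, so $(e^{\alpha\varphi}-1-\alpha\varphi)/\alpha^2$ is nondecreasing in $\alpha$. By (i), its value at $\alpha_c$ is at most $\Delta_\gamma(t)/\alpha_c$. Hence
$$G(t)=\alpha\Delta_\gamma(t)-(e^{\alpha\varphi}-1-\alpha\varphi)\ge\alpha(1-\alpha/\alpha_c)\Delta_\gamma(t),$$
and Lemma 1 gives (ii) on $[1,B]$.

For $t\in(0,1]$, put $\beta=\alpha+\gamma<1$. Since $\varphi(t)\ge\ln t$, we have $f(t)\ge t^\alpha$. Then (6) gives
$$G''(t)\ge\alpha(1-\beta)t^{\beta-2}=\alpha\Delta_\beta''(t).$$
Both $G$ and $\Delta_\beta$ vanish at $1$ together with their first derivatives, so $G\ge\alpha\Delta_\beta$ on $[0,1]$. Finally, (4) implies $1-\beta\ge(1-\gamma)(1-\alpha/\alpha_c)$. Lemma 1 completes the proof. □

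## B PROOF OF THEOREM 1 (ORACLE INEQUALITY)

### B.1 Linearizing the objective

Let $T\ge1$ be any finite measurable function of $x$. Put $s_\theta=r_\theta/T$ and $g_q=\int s_\theta^\gamma\,dq$. Write $P_N$ for the sample average, and define
$$O(q)=-\frac1\gamma P_N\ln g_q+\frac{\mathrm{KL}(q|\pi)}{\alpha N},\qquad L(q)=\frac1\gamma P_N(1-g_q)+\frac{\mathrm{KL}(q|\pi)}{\alpha N}.$$
The function $O$ differs from (1) by a term free of $q$, so $\hat q$ minimizes it. We have $L\le O$, and the first term of $L(q)$ equals $-\int P_N\varphi(s_\theta)\,dq$. We will repeatedly use the identity
$$(1-\mathbb E_\nu s)+\mathbb E_\nu(\sqrt s-1)^2=2(1-\mathbb E_\nu\sqrt s).\tag{7}$$

**Lemma 3.** *For every $\alpha>0$, we have $\mathbb E L(\hat q)\le A_{\rm ent}+\mathbb E_\nu\ln T$ whenever the right side is finite. If $\mathcal Q$ is convex, the same holds with right side $A_{\rm hel}+2\mathbb E_\nu\min\{\ln T,2/\gamma\}$.*

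*Proof.* For the first claim, take expectations in $L(\hat q)\le O(\hat q)\le O(q)$ for a fixed $q\in\mathcal Q$.

For the second, fix $q\in\mathcal Q$ with $\mathrm{KL}(q|\pi)<\infty$, and put $q_t=(1-t)\hat q+tq$. At the sample points, $g_{\hat q}$ is positive and finite and $g_q$ is finite, almost surely. By optimality and convexity of KL,
$$0\le O(q_t)-O(\hat q)\le-\frac1\gamma P_N\ln\Big\{1+t\Big(\frac{g_q}{g_{\hat q}}-1\Big)\Big\}+t\,\frac{\mathrm{KL}(q|\pi)-\mathrm{KL}(\hat q|\pi)}{\alpha N}.$$
Divide by $t$ and let $t\downarrow0$. Then use
$$g_q/g_{\hat q}-1\ge2\sqrt{g_q}-g_{\hat q}-1=(1-g_{\hat q})-2(1-\sqrt{g_q}).$$
With $\beta=\gamma/2$, we obtain
$$L(\hat q)\le\frac2\gamma P_N(1-\sqrt{g_q})+\frac{\mathrm{KL}(q|\pi)}{\alpha N}\le-\int P_N\varphi_\beta(s_\theta)\,dq+\frac{\mathrm{KL}(q|\pi)}{\alpha N},\tag{8}$$
where the last step is Jensen's inequality.

Write $-\varphi_\beta(s_\theta)=-\varphi_\beta(r_\theta)+r_\theta^\beta v$, where
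$$0\le v=(1-T^{-\beta})/\beta\le\min\{\ln T,1/\beta\}.$$
By Lemma 1 and (7),
$$-\mathbb E_\nu\varphi_\beta(r_\theta)=(1-\mathbb E_\nu r_\theta)+\mathbb E_\nu\Delta_\beta(r_\theta)\le4h(\theta)/\gamma.$$
Also $r^\beta\le\max\{1,\sqrt r\}\le2+(\sqrt r-1)^2/4$. Therefore $\mathbb E_\nu[r_\theta^\beta v]\le2\mathbb E_\nu v+h(\theta)/\gamma$. Taking expectations in (8) proves the claim. □

### B.2 Change of measure

We use the Donsker–Varadhan inequality $\int U\,dq-\mathrm{KL}(q|\pi)\le\ln\int e^U d\pi$, valid for bounded measurable $U$.

**Lemma 4.** *Suppose that $s_\theta\le B$ and $\mathbb E_\nu f(s_\theta)\le1-\alpha H(\theta)$ for all $\theta$, where $H$ is bounded and measurable. Then $\mathbb E\int H\,d\hat q\le\mathbb E L(\hat q)$.*

*Proof.* Let $U(\theta)=\alpha N\{P_N\varphi(s_\theta)+H(\theta)\}$. By independence, $\mathbb E e^{U(\theta)}\le1$. The Donsker–Varadhan and Jensen inequalities give
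$$\alpha N\,\mathbb E\Big[\int H\,d\hat q-L(\hat q)\Big]\le\mathbb E\ln\int e^Ud\pi\le0.\qquad\square$$

### B.3 Proof

Take $T$ as in Theorem 1, so that $s_\theta\le\min\{B,r_\theta\}$. By Lemma 2(ii), the bound $\kappa\le2$, and (7),
$$\mathbb E_\nu f(s_\theta)=1-\alpha(1-\mathbb E_\nu s_\theta)-\mathbb E_\nu G(s_\theta)\le1-\alpha\kappa(1-\mathbb E_\nu\sqrt{s_\theta})\le1-\alpha\kappa h(\theta).$$
Apply Lemma 4 with $H=\kappa h$, and then Lemma 3. □

## C PROOF OF THEOREM 2 (PHASE TRANSITION)

In this appendix $T=1$, and all constants depend only on $(\alpha,\gamma,B)$.

### C.1 Upper bounds

For $\alpha<\alpha_c$, use Theorem 1(a) and (5). For $\alpha>\alpha_c$, use $h\le1$.

Let $\alpha=\alpha_c$ and write $r=r_\theta$. By (7) and the Cauchy–Schwarz inequality,
$$\begin{aligned}2\min\{1,B-1\}\,h(\theta)&\le(B-1)(1-\mathbb E_\nu r)+\mathbb E_\nu(r-1)^2\\&=\mathbb E_\nu[(1-r)(B-r)]\le\big\{B\,\mathbb E_\nu[(r-1)^2(B-r)]\big\}^{1/2}.\end{aligned}$$
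Lemma 2(i) now gives $\mathbb E_\nu f(r)\le1-\alpha c'h(\theta)^2$ for some $c'>0$. Lemmas 3 and 4 yield $c'\,\mathbb E\int h^2d\hat q\le(1+1/\alpha)\epsilon$. By Jensen's inequality, the risk is $O(\sqrt\epsilon)$.

### C.2 Construction

Fix an integer $J\ge2B$, and let $\nu$ be uniform on $[0,1)\times\{1,\dots,J\}$. For $m\ge1$ and $u\in\{1,\dots,J\}^m$, define a density of *level $m$* by
$$r_u(z,y)=\begin{cases}B,&y=u_{\lfloor mz\rfloor+1},\\ b:=(J-B)/(J-1),&\text{otherwise.}\end{cases}$$
Let $\xi$ equal $B$ with probability $1/J$ and $b$ otherwise. Then $\mathbb E\xi=1$, so $r_u\nu$ is a density, and
$$h(u)=\tfrac12\mathbb E(\sqrt\xi-1)^2\ge\frac{(\sqrt B-1)^2}{2J}.\tag{9}$$

The model consists of $p_{\theta^*}=\nu$ and these densities. The prior is $\pi=\pi_*\delta_{\theta^*}+\sum_m\pi_m\lambda_m$, where $\lambda_m$ is uniform on level $m$. We omit levels with $\pi_m=0$ and take $\mathcal Q$ unrestricted. Assumption 1 holds whenever $\epsilon_N\ge\ln(1/\pi_*)/N$. The data term of $O$ is bounded, continuous and convex. The KL term is strictly convex and has compact sublevel sets in $\ell^1$. Hence the minimizer exists and is unique.

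Put $Z=\mathbb E f(\xi)$ and $\omega=\mathbb E[f(\xi)\varphi(\xi)]/Z$. We have $Z=1-\mathbb EG(\xi)$, $b-1=O(1/J)$ and $G(b)=O(J^{-2})$. Therefore
$$\ln Z=-G(B)/J+O(J^{-2}),\qquad\omega=O(1/J).\tag{10}$$
We always take $J$ large enough that $|\omega|\le1/2$.

Let $m=N^4$, and let $E_N$ be the event that the $N$ covariates lie in distinct cells of level $m$. Its complement has probability at most $1/(2N^2)$. Fix a sample in $E_N$. Under $u\sim\lambda_m$, the variables $r_u(X_1),\dots,r_u(X_N)$ are independent copies of $\xi$. We can thus define a probability measure $\rho$ by
$$\frac{d\rho}{d\lambda_m}(u)=Z^{-N}\prod_{n=1}^Nf(r_u(X_n)).$$
It satisfies $g_\rho(X_n)=1+\gamma\omega$ for every $n$, and $\mathrm{KL}(\rho|\lambda_m)=N(\alpha\omega-\ln Z)$.

Compare $\hat q$ with $(1-t)\delta_{\theta^*}+t\rho$ for $t\in[0,1]$. Convexity of KL and the bound $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$ give
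$$\alpha O(\hat q)\le\alpha t^2\omega^2-t\ln Z+\frac{(1-t)\ln(1/\pi_*)+t\ln(1/\pi_m)}N\quad\text{on }E_N.\tag{11}$$

### C.3 Lower bound above the critical temperature

Here $G(B)<0$. By (10), we can fix $J$ with $Z>1$. Next, fix $t>0$ so small that $\alpha t^2\omega^2<t\ln Z$. Take $\pi_*=1/2$ and $\pi_k=1/\{2k(k+1)\}$ for all $k\ge1$. This problem does not depend on $N$.

By (11), there is $c>0$ such that $O(\hat q)\le-c$ on $E_N$ for all large $N$. On the other hand,
$$O(\hat q)\ge L(\hat q)\ge-\varphi(B)\,\hat q(\theta\ne\theta^*).$$
Thus $\hat q(\theta\ne\theta^*)\ge c/\varphi(B)$ on $E_N$, and (9) gives a constant lower bound on $\int h\,d\hat q$. By the Borel–Cantelli lemma, almost surely $E_N$ holds for all large $N$.

### C.4 Lower bounds at and below the critical temperature

Use only level $m=N^4$, with $\pi_*=e^{-N\epsilon}$ and $\pi_m=1-\pi_*$. Take $J=\lceil D/\epsilon\rceil$ if $\alpha<\alpha_c$, and $J=\lceil D/\sqrt\epsilon\rceil$ if $\alpha=\alpha_c$. In the latter case $G(B)=0$. By (10), a large constant $D$ ensures $\alpha\omega^2-\ln Z\le\epsilon/8$ in both cases. Taking $t=1$ in (11) gives
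$$\alpha N\,O(\hat q)\le N\epsilon/8+1\quad\text{on }E_N.$$

Write $\hat q=w\delta_{\theta^*}+(1-w)q'$, with $q'$ supported on level $m$. Then
$$\mathrm{KL}(\hat q|\pi)\ge wN\epsilon-\ln2+(1-w)\mathrm{KL}(q'|\lambda_m).$$
On $E_N$, the Donsker–Varadhan inequality applied to $q'$ and $\lambda_m$ gives
$$\alpha N\,O(\hat q)\ge\alpha N\,L(\hat q)\ge wN\epsilon-\ln2-(1-w)N\ln Z\ge wN\epsilon-\ln2.$$
The last step uses $Z\le1$, which holds because $G\ge0$ on $[0,B]$.

Since $N\epsilon\ge5$, the two bounds imply $w\le1/8+(1+\ln2)/5<1/2$. By (9), the risk is at least $(\sqrt B-1)^2/(8J)$. This has order $\epsilon$ or $\sqrt\epsilon$, respectively. □

## D PROOF OF THEOREM 3 (CLASSIFICATION)

Put $\ell=\ln(eK/\epsilon)\ge1+\ln2$ and $B=K/\Psi$. Then $B^{1+\gamma}=K\ell/\epsilon$, so $\ln B=(\ell-1+\ln\ell)/(1+\gamma)$. Hence
$$\epsilon B^\gamma/\ell=\Psi,\qquad\ell/4\le\ln B\le2\ell.\tag{12}$$

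### D.1 Upper bound

Since $\ln\max\{1,x\}\le x/e$, we have $\mathbb E_\nu\ln T\le K/(eB)=\Psi/e$. For $\alpha=\alpha_c/2$, we have $\kappa=1-\gamma$. By (4) and (12),
$$\frac{1+\alpha}\alpha\epsilon\le\frac{2\epsilon}\alpha\le\frac{16\,\epsilon B^\gamma}{\gamma(1-\gamma)^2\ell}=\frac{16\,\Psi}{\gamma(1-\gamma)^2}.$$
Theorem 1(a) and (5) give the claim. □

### D.2 Lower bound

The next lemma does not depend on the temperature.

**Lemma 5.** *Let $\Theta$ be finite, $\mathcal Q$ unrestricted and $\alpha,\gamma>0$. Suppose that $\int p_\theta(X_n)^\gamma d\rho\ge p_{\theta^*}(X_n)^\gamma$ for every $n$, and that $\pi_*=\pi(\{\theta^*\})>0$. Then*
$$\hat q(\{\theta^*\})\le\pi_*\,e^{1+\mathrm{KL}(\rho|\pi)}.$$

*Proof.* Write $\hat q=w\delta_{\theta^*}+(1-w)q'$ with $q'(\{\theta^*\})=0$, and assume $w>0$. The competitor $w\rho+(1-w)q'$ has no larger data term in (1). Its KL divergence is therefore at least that of $\hat q$. By convexity, its KL divergence is at most $w\mathrm{KL}(\rho|\pi)+(1-w)\mathrm{KL}(q'|\pi)$. Meanwhile,
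$$\mathrm{KL}(\hat q|\pi)=w\ln(w/\pi_*)+(1-w)\ln(1-w)+(1-w)\mathrm{KL}(q'|\pi).$$
Since $(1-w)\ln(1-w)\ge-w$, we obtain $\ln(w/\pi_*)\le1+\mathrm{KL}(\rho|\pi)$. □

Choose $c=c(\gamma)\in(0,1/e]$ with $c\{2+\ln(1/(\gamma c))\}\le1/8$. Put
$$a=\frac c{\max\{B,K\}},\qquad\eta=(K-1)a,\qquad\text{so that}\qquad\frac c2\min\{\Psi,1\}\le\eta\le\frac12.$$
Let $z$ be uniform on $\{1,\dots,m\}$ with $m=2N^2$. Independently of $z$, let $y=0$ with probability $1-\eta$, and let each other label have probability $a$.

The model consists of the truth $\theta^*$ and the deterministic classifiers $p_u(y|z)=\mathbf 1\{y=u_z\}$, for $u\in\{0,\dots,K-1\}^m$. Each classifier satisfies
$$h(u)\ge1-\sqrt{1-\eta}\ge\eta/2.$$
Define a distribution $\lambda$ on labels by $\lambda(0)=(1-\eta)^\gamma$, with the remaining mass divided equally. Since $(1-\eta)^\gamma\le1-\gamma\eta$, we have $\lambda(y)\ge\gamma a$ for $y\ne0$. Take the prior
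$$\pi=e^{-N\epsilon}\delta_{\theta^*}+(1-e^{-N\epsilon})\lambda^{\otimes m}.$$
Assumption 1 holds with $q_N=\delta_{\theta^*}$.

The covariates $z_1,\dots,z_N$ are distinct with probability at least $3/4$. On this event, define a product measure $\rho$ on classifiers as follows. If $y_n\ne0$, coordinate $z_n$ has law $(1-a^\gamma)\lambda+a^\gamma\delta_{y_n}$. Every other coordinate has law $\lambda$. Then
$$\int p_u(y_n|z_n)^\gamma d\rho=\rho(u_{z_n}=y_n)\ge\nu(y_n|z_n)^\gamma\quad\text{for every }n.$$
By convexity of KL in each coordinate,
$$\mathrm{KL}(\rho|\lambda^{\otimes m})\le V:=\#\{n:y_n\ne0\}\;a^\gamma\ln\frac1{\gamma a}.$$

The function $F(x)=x^{1+\gamma}\ln(1/(\gamma x))$ increases on $(0,1/e]$. By (12) and the choice of $c$,
$$\frac{\mathbb EV}N\le KF(a)\le KF(c/B)=c^{1+\gamma}\frac\epsilon\ell\Big(\ln B+\ln\frac1{\gamma c}\Big)\le\frac\epsilon8.$$
By Markov's inequality, with probability at least $1/2$ the covariates are distinct and $V\le N\epsilon/2$. On this event, Lemma 5 gives, simultaneously for all $\alpha>0$,
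$$\hat q(\{\theta^*\})\le\frac{e^{1-N\epsilon/2}}{1-e^{-N\epsilon}}\le\frac{e^{-1}}{1-e^{-4}}<\frac12.$$
Therefore $\mathrm{Risk}\ge\eta/8\ge(c/16)\min\{\Psi,1\}$. □

## E PROOF OF THEOREM 4 (PARAMETRIC MODELS)

Take $T=1$ and $\lambda=(1-\gamma)c_0$. By Lemma 1 and (7),
$$-\mathbb E_\nu\varphi(r_\theta)\ge2(1-\gamma)h(\theta)\ge(1-\gamma)h(\theta)+\lambda\|\theta-\theta_0\|^2.$$
Integrating with respect to $\hat q$ gives
$$(1-\gamma)\int h\,d\hat q\le L(\hat q)+S,\qquad S=\sup_\theta\big\{(P_N-\mathbb E_\nu)\varphi(r_\theta)-\lambda\|\theta-\theta_0\|^2\big\}.$$
By Lemma 3, it suffices to prove $\mathbb ES\le2d\Lambda^2/(\lambda N)$. The variable $S$ is an offset supremum of the kind studied by Liang et al. (2015). By continuity, we may restrict it to a countable dense subset of $\Theta$.

Put $\psi_\theta=\varphi(r_\theta)-\varphi(r_{\theta_0})$. Replacing $\varphi(r_\theta)$ by $\psi_\theta$ does not change $\mathbb ES$. Introduce an independent sample and Rademacher signs $e_n$, and split the penalty equally between the two samples. This gives
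$$\begin{aligned}\mathbb ES&\le\mathbb E\sup_\theta\Big\{\frac2N\sum_ne_n\psi_\theta(X_n)-\lambda\|\theta-\theta_0\|^2\Big\}\\&\le\mathbb E\sup_\theta\Big\{\frac{c_1}N\sum_n\zeta_n\psi_\theta(X_n)-\lambda\|\theta-\theta_0\|^2\Big\}.\end{aligned}$$
Here the $\zeta_n$ are independent standard Gaussians, and $c_1=2/\mathbb E|\zeta_1|$ satisfies $c_1^2<8$. The second inequality follows from Jensen's inequality on writing $\zeta_n=e_n|\zeta_n|$.

We now use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). It states that if Gaussian vectors $U$ and $V$ have equal means and $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\max_iU_i\le\mathbb E\max_iV_i$. It extends to countable index sets by monotone convergence.

Given the sample, the increments of the last process have variance at most $\sigma^2\|\theta-\theta'\|^2$, where $\sigma^2=8P_NM^2/N$. We compare it with the process
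$$\sigma\langle\zeta,\theta-\theta_0\rangle-\lambda\|\theta-\theta_0\|^2,\qquad\zeta\sim N(0,I_d),$$
whose supremum is at most $\sigma^2\|\zeta\|^2/(4\lambda)$. Hence
$$\mathbb ES\le\frac{d\,\mathbb E\sigma^2}{4\lambda}\le\frac{2d\Lambda^2}{\lambda N}.\qquad\square$$
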